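\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand\eq[1]{(\ref{eq:#1})}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill\rule{1ex}{1ex}\par\medskip}

\begin{document}

\title{Maximizing a stochastic concave function without foresight: exact prophet inequalities and some applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of maximizing $EU(\tau)$ over random vectors $\tau\in[0,T]$ with a bound on $E\sum_i\tau_i$, where $U$ is a random concave nondecreasing function with an arbitrary distribution. When $U$ is separable, the solution is known to be given by first passage times. It can therefore be found by someone who may only increase the allocation and sees $U$ only on the region already covered. We determine exactly how much such a decision maker may lose when $U$ is not separable. If the budget is a fraction $p$ of the capacity, then the best guarantee is a fraction $1-w^2e^{-w}$ of the optimum, where $w^2/(1-w)=\log(1/p)$. More generally, we find the best constant for every pair of budgets. For $d$ resources and no capacities, the factor by which the budget must grow to secure a fraction $1-\varepsilon$ of the optimum is asymptotic to $(1/\log d+1/\log(1/\varepsilon))^{-1}$, uniformly in $\varepsilon$.
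\end{abstract}

\noindent{\bf Keywords:} Prophet inequality. Expectation constraint. Multiparameter stopping. Irreversible allocation. Martingale inequality.

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} 90C15, 60G40, 60G44.

\section{Introduction}
The starting point of this work is a feature of the solution given by Jacobovic and Kella \cite{JK20} to the problem of minimizing $\sum_iE\int_0^{\tau_i}\xi_i(s)ds$, where the $\xi_i$ are nondecreasing processes, $\tau_i\in[0,T_i]$ and $\sum_iE\tau_i$ is constrained. The minimum is taken over all random variables, so the decision maker may look at entire sample paths. Nevertheless, the solution is built from first passage times, and foresight turns out to be worthless. We ask what becomes of this when the objective is not a sum of functions of one variable. After a change of sign, let $U$ be a random concave nondecreasing utility of $d$ resources. A {\em prophet} sees $U$ and then picks an allocation. A {\em gambler} increases the allocation step by step, can never take anything back, and sees $U$ only below her current allocation. For each of them the expected total allocation is constrained, and nothing is assumed about the distribution of $U$.

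The question has an explicit answer. Write the budgets as fractions of the expected capacity, as in Section~3 of \cite{JK20}, and let the prophet's fraction be $p$. For every $z\in(0,1)$, a gambler with the fraction $pz(2-z+\log(1/p))$ can secure $1-(1-z)^2p^{z/(1-z)}$ times the prophet's value, and in general no more. This gives the best constant for every pair of budgets. We also find the asymptotically exact tradeoff between budget, value and dimension when there are no capacities.

For a survey of prophet inequalities see \cite{HK92}, and for stopping with several time parameters see, \textit{e.g}., \cite{KS81,MV81}. Prophet inequalities for parallel processes and for divisible resources with concave utilities appear in \cite{DK15,HK89,OSS26}, where the rewards are independent and arrive in sequence. Learning a separable convex function with monotone decisions is studied in \cite{SGK21}. The extreme cases of our results have familiar counterparts. The constant $1-1/e$, which we obtain as $p\downarrow0$, is the usual guarantee of greedy methods \cite{CCPV11,NWF78}, and the recursion in the proof of Lemma~\ref{lem:track} is the one used for these methods and for that of Frank and Wolfe \cite{FW56}. For submodular set functions, a different constant which depends on the fraction selected is given in \cite{FSS25}. Allowing no loss of value is akin to online covering, for which the competitive ratio is of order $\log d$ \cite{BCGNN14,BN09}. The budget $p(1+\log(1/p))$, which we obtain as $z\uparrow1$, is the classical bound on the expected maximum of a martingale in $[0,1]$ with mean $p$ \cite{BD63,HK83}. We are not aware of earlier work which determines either of the tradeoffs between these extremes.

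Section~\ref{sec:main} contains the main results, together with the martingale inequality and the strategy on which the first of them rests. Section~\ref{sec:example} gives the example which shows that the constants cannot be improved. Section~\ref{sec:dimension} deals with a given number of resources. Section~\ref{sec:complements} shows that foresight remains worthless for complementary resources, and that monotonicity cannot be dropped from the main results. Section~\ref{sec:queue} is an application to an $M/G/1$ queue in which service consists of several tasks.

\section{The main results}\label{sec:main}
For vectors, $x\le y$, $x\wedge y$, $x\vee y$ and $x^+$ are understood coordinatewise. We write $\one=(1,\ldots,1)$, $|x|=\sum_ix_i$ and $[0,x]=\{y\in\mathbb{R}_+^d\,|\,y\le x\}$. A dot above a letter denotes a derivative with respect to $s$. For $p\in(0,1)$ and $z\in(0,1]$ let
\begin{equation}\label{eq:ql}
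q(p,z)=pz\left(2-z+\log\frac1p\right),\qquad \ell(p,z)=(1-z)^2p^{z/(1-z)}\,,
\end{equation}
with $\ell(p,1)=0$. These two functions come from the following inequality.

\begin{lemma}\label{lem:main}
Let $p,z\in(0,1)$ and $L=\log(1/\ell(p,z))$. Let $(M_s)_{0\le s\le L}$ be a real right continuous martingale with respect to $(\mathcal{F}_s)$ such that $0\le M_s\le T$, where $T$ is integrable and $\mathcal{F}_0$-measurable. If
\begin{equation}\label{eq:track}
x_0=0,\qquad \dot x_s=(M_s-x_s)^+\,,
\end{equation}
then, with $A=2z(1-z)+z\log(1/p)$,
\begin{equation}\label{eq:mart}
Ex_L\le q(p,z)ET+A(EM_0-pET)\ .
\end{equation}
\end{lemma}

The process $x_s$ is a slow version of the running maximum of $M$. It never decreases, and it closes a gap to $M$ at rate one rather than at once.

\medskip
\begin{proof}
Put $w=1-z$ and define nonnegative functions on $[0,1)$ by
\[
f(t)=\begin{cases}1-\dfrac{w^2p^2}{(p-t)^2},&t\le pz,\\[2mm] 0,&t>pz,\end{cases}
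\qquad
g(t)=\begin{cases}w^2t/(p-t)^2,&t\le pz,\\ z^2/t,&pz<t\le z,\\ \left(1-w^2/(1-t)\right)^+,&t>z.\end{cases}
\]
We claim that
\begin{equation}\label{eq:point}
1\le f(t)+m\left(g(t)+\frac{w^2}{m-t}\right),\qquad 0\le t<m\le1\ .
\end{equation}
Writing $m=t+(m-t)$, the Cauchy-Schwarz inequality shows that the last term is at least $(\sqrt{tg(t)}+w)^2$. For $t\le z$ this equals $1-f(t)$. For $t>z$ we have $m-t\le wm$, so that $1/m-w^2/(m-t)$ is nondecreasing in $m\in(t,1]$. It is therefore at most $g(t)$, and \eq{point} follows.

Direct integration gives
\[
\int_0^1f(t)dt=pz^2,\qquad \int_0^1g(t)dt=2wz+2w^2\log w+z^2\log\frac1p\ .
\]
Since $w^2L=-2w^2\log w+wz\log(1/p)$, we have $w^2L+\int_0^1g(t)dt=A$.

On $\{T=0\}$ both $M$ and $x$ vanish, and we set $H_s=0$. On $\{T>0\}$ we have $x_s<T$, and we set $H_s=w^2s+\int_0^{x_s/T}g(t)dt$. Thus $\dot H$ is nonnegative and adapted, and $H_L\le A$. When $M_s>x_s$, take $t=x_s/T$ and $m=M_s/T$ in \eq{point} and multiply by $\dot x_s$. The result is
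\[
\dot x_s\le f(x_s/T)\dot x_s+M_s\dot H_s\,,
\]
which also holds when $M_s\le x_s$. Integrating and using $EM_s\dot H_s=EM_L\dot H_s$, we obtain
\[
Ex_L\le pz^2ET+EM_LH_L\le pz^2ET+A\,EM_0\ .
\]
This is \eq{mart}, because $q(p,z)=pz^2+Ap$.
\end{proof}

We now describe the model. Let $T$ be a random vector of capacities in $[0,\infty]^d$. Let $U$ be a random continuous function on $\mathbb{R}_+^d$ which is concave and nondecreasing, with $U(0)=0$. Only its values on $[0,T]$ matter, so we assume that $U(x)=U(x\wedge T)$. The joint distribution of $(U,T)$ is arbitrary. Let $R$ be a uniform random variable which is independent of $(U,T)$.

A {\em strategy} is a sequence of Borel maps which generates points
\[
0=X_0\le X_1\le\cdots\le T
\]
of $\mathbb{R}_+^d$, where $X_{k+1}$ is a function of $R$, $T$, $X_0,\ldots,X_k$ and $U(\cdot\wedge X_k)$. Thus the gambler knows the capacities and, at $X_k$, sees $U$ on $[0,X_k]$. We call $\tau=\lim_kX_k$ {\em attainable}. The {\em path} of the strategy is the polygonal line through $X_0,X_1,\ldots$. For $\alpha\ge0$, the values of the prophet and of the gambler are
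\begin{align*}
v^*(\alpha)&=\sup\{EU(Y)\ :\ Y\in[0,T]\text{ is a random vector},\ E|Y|\le\alpha\}\,,\\
v(\alpha)&=\sup\{EU(\tau)\ :\ \tau\text{ is attainable},\ E|\tau|\le\alpha\}\ .
\end{align*}
Both are nondecreasing, possibly infinite, and vanish at zero. Since $R$ can be used to mix strategies, $v$ is concave.

\begin{theorem}\label{th:main1}
Assume that $0<E|T|<\infty$. For every $p\in(0,1)$ and $z\in(0,1]$,
\begin{equation}\label{eq:main}
v\bigl(q(p,z)E|T|\bigr)\ge\bigl(1-\ell(p,z)\bigr)\,v^*\bigl(pE|T|\bigr)\ .
\end{equation}
For every such $p$ and $z$, no constant larger than $1-\ell(p,z)$ is valid for all $d$ and $U$, even when $T=\one$.
\end{theorem}

As $z$ increases from $0$ to $1$, $q(p,z)$ increases from $0$ to $p(1+\log(1/p))$. From there on the best constant is $1$, as is seen from $d=1$, $T=1$ and $U(x)=x\wedge p$. Hence Theorem~\ref{th:main1} covers every pair of budgets.

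The gambler's strategy is to follow \eq{track} in each coordinate, where $M$ is her current conditional expectation of the prophet's choice. Since $U$ need not be differentiable, she looks slightly ahead. Fix a smooth probability density $\chi$ with compact support in $(0,1)^d$, and for $\delta>0$ let
\[
W(x)=\int U(x+\delta u)\chi(u)du\ .
\]
Then $W$ is smooth, concave and nondecreasing, and
\begin{equation}\label{eq:smooth}
U(x)\le W(x)\le U(x+\delta\one)\ .
\end{equation}
The derivatives of $W$ can be computed by differentiating $\chi$. Therefore $\nabla W(x)$ is known to a gambler who has reached $(x+\delta\one)\wedge T$. For the same reason, if $U$ is bounded by a nonrandom constant, then so are the second derivatives of $W$.

\begin{lemma}\label{lem:track}
Let $Y\in[0,T]$ be a random vector, $L,\delta\in(0,\infty)$ and $c<(1-e^{-L})EU(Y)$. There are a constant $N$, a piecewise constant filtration $(\mathcal{F}_s)_{0\le s\le L}$ for which $T$ is $\mathcal{F}_0$-measurable, and an attainable $\tau$ such that
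\[
EU(\tau)>c,\qquad \tau\le x_L+\delta\one\,,
\]
where $x$ solves \eq{track} with $M_s=E[Y\wedge N\one\,|\,\mathcal{F}_s]$.
\end{lemma}

\begin{proof}
By monotone convergence, for large $N$ the assumption on $c$ continues to hold with $U\wedge N$ and $Y\wedge N\one$ in place of $U$ and $Y$. We make this replacement.

Let $s_k=kL/n$ and $\theta=1-e^{-L/n}$. Having computed $x_{s_k}$, the gambler moves to $X_{k+1}=(x_{s_k}+\delta\one)\wedge T$. For $s\in[s_k,s_{k+1})\cap[0,L]$, let $\mathcal{F}_s$ be generated by all that she knows at $X_{k+1}$. Then \eq{track} gives
\[
x_{s_{k+1}}=x_{s_k}+\theta(M_{s_k}-x_{s_k})^+\,,
\]
which is a function of her information. She stops at $\tau=X_{n+1}$.

The vector $G=\nabla W(x_{s_k})$ is nonnegative, bounded and $\mathcal{F}_{s_k}$-measurable. By this and concavity,
\[
E\,G\cdot(M_{s_k}-x_{s_k})^+\ge E\,G\cdot(Y-x_{s_k})\ge EW(Y)-EW(x_{s_k})=:\Delta_k\ .
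\]
Taylor's formula now gives $\Delta_{k+1}\le(1-\theta)\Delta_k+C\theta^2$, where $C$ does not depend on $k$ or $n$. As $\Delta_0\le EW(Y)$, it follows from \eq{smooth} that
\[
EU(\tau)\ge EW(x_L)\ge(1-e^{-L})EU(Y)-CL^2/n\,,
\]
which exceeds $c$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main1}]
Let $z<1$, $L=\log(1/\ell(p,z))$ and $\beta=q(p,z)E|T|$. Take $Y\in[0,T]$ with $E|Y|\le pE|T|$ in Lemma~\ref{lem:track}. Applying Lemma~\ref{lem:main} to each coordinate and summing gives $E|x_L|\le\beta$. Hence
\[
v(\beta+d\delta)\ge(1-\ell(p,z))\,v^*(pE|T|)\ .
\]
By concavity, $v(\beta)\ge\frac{\beta}{\beta+d\delta}v(\beta+d\delta)$, and \eq{main} follows as $\delta\downarrow0$. The case $z=1$ is obtained by letting $z\uparrow1$, since $v$ is nondecreasing. We have already seen that the constant is the best possible for $z=1$. For $z<1$ this is proved in Section~\ref{sec:example}.
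\end{proof}

With $w=1-z$, the equation $q(p,z)=p$ reads $z\log(1/p)=w^2$, and then $\ell(p,z)=w^2e^{-w}$. Thus we have the following result for equal budgets.

\begin{corollary}\label{cor:equal}
Let $0<E|T|<\infty$ and $\alpha=pE|T|$ with $p\in(0,1)$. Let $w\in(0,1)$ solve $w^2/(1-w)=\log(1/p)$. Then
\[
v(\alpha)\ge\left(1-w^2e^{-w}\right)v^*(\alpha)\,,
\]
and for every $p$ the constant is the best possible.
\end{corollary}

For $p=0.9$, $0.5$ and $0.1$ the constant is approximately $0.942$, $0.823$ and $0.733$. As $p\downarrow0$ it decreases to $1-1/e$. This limiting bound requires no capacities and holds under far more general constraints.

\begin{corollary}\label{cor:convex}
Let $Y\in[0,T]$ be integrable, $b>0$ and $c<(1-e^{-b})EU(Y)$. There is an attainable $\tau$ such that $EU(\tau)>c$ and $E\psi(\tau)\le E\psi(bY)$ for every nondecreasing convex $\psi:\mathbb{R}_+^d\to\mathbb{R}$. In particular, $v(b\alpha)\ge(1-e^{-b})v^*(\alpha)$ for every $\alpha$.
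\end{corollary}

\begin{proof}
Coordinates with $EY_i=0$ may be left at zero, so assume that there are none. Apply Lemma~\ref{lem:track} with $L<b$ close to $b$ and with $\delta\one\le(b-L)EY$. Since $\dot x_s\le M_s$,
\[
\tau\le(b-L)EY+\int_0^LE[Y|\mathcal{F}_s]ds\ .
\]
The right side is an average of conditional expectations of $bY$, and Jensen's inequality applies.
\end{proof}

Our second result describes the role of the dimension. For $d\ge2$ and $\varepsilon\in[0,1)$, let $b(d,\varepsilon)$ be the infimum of all $b$ such that
\[
v(b\alpha)\ge(1-\varepsilon)v^*(\alpha)
\]
for every $\alpha>0$ and every $(U,T)$ in dimension $d$. Infinite capacities are allowed. Define $h=h(d,\varepsilon)$ by
\begin{equation}\label{eq:h}
\frac1h=\frac1{\log d}+\frac1{\log(1/\varepsilon)}\,,
\end{equation}
where the last term is zero when $\varepsilon=0$.

\begin{theorem}\label{th:main2}
For all $d\ge2$ and $\varepsilon\in[0,1)$,
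\begin{equation}\label{eq:upper}
b(d,\varepsilon)\le\min\left\{\log(1/\varepsilon),\ h+2\log(1+h)+10\right\}\ .
\end{equation}
Moreover, $b(d,\varepsilon)/h(d,\varepsilon)\to1$ as $d\to\infty$, uniformly in $\varepsilon\in[0,1)$.
\end{theorem}

For example, matching the prophet takes asymptotically $\log d$ times his budget, while conceding a fraction $1/d$ of the value saves half of that. The proof is in Section~\ref{sec:dimension}.

\begin{remark}{\rm
Suppose that there is a further constraint $\tau\le T'$, where $T'$ may depend on $U$ and $T'_i$ becomes known only when it is reached. Replace $U$ by $U(\cdot\wedge T')$, which is again concave and nondecreasing. A strategy for this function can be carried out by moving to $X_k\wedge T'$, with the same utility and no larger cost. Hence all of our lower bounds on $v$ remain valid. In Theorem~\ref{th:main1} the fractions still refer to the capacities $T$ which are known at the start.}
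\end{remark}

\begin{remark}{\rm
The constants of Theorem~\ref{th:main1} are approached as $d\to\infty$. We do not determine the best constants for a fixed finite $d$.}
\end{remark}

\section{Example: A utility which is revealed in layers}\label{sec:example}
In this example the useful resources form a hidden set, and the gambler learns to exclude the others only after spending on them. Nested random sets are a standard device for online covering \cite{BN09}, and hiding a set by concentration is common in submodular maximization, see, \textit{e.g}., \cite{V13}. The weights below are chosen to match Lemma~\ref{lem:main}.

Fix $z,\gamma\in(0,1)$ and an integer $n\ge1$, and put
\[
\kappa=\frac z{1-z},\qquad r=e^{-\gamma\kappa},\qquad \alpha=d(1-\gamma)^n,\qquad m=\alpha-\alpha^{3/4}\ .
\]
We assume that $\alpha\ge16$, so that $m\ge\alpha/2$. Let $S_0=\{1,\ldots,d\}$, and obtain $S_{k+1}$ from $S_k$ by deleting each element independently with probability $\gamma$. Let $T=\one$ and
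\[
u_k(x)=\frac1m\sum_{i\in S_k}(x_i\wedge1),\qquad F_k(x)=r^k(1-u_k(x)),\qquad U=1-\max_{0\le k\le n}F_k\ .
\]
This $U$ satisfies the assumptions of Section~\ref{sec:main}.

\begin{lemma}\label{lem:example}
In this example $v^*(\alpha)\ge1-e^{-\sqrt\alpha/2}$ and, for every $b>0$,
\begin{equation}\label{eq:example}
1-v(b\alpha)\ge r^n\left(1+n\gamma z-\frac{b\alpha}m-\frac{Cn^2}{\sqrt m}\right),
\end{equation}
where $C$ depends only on $z$ and $\gamma$.
\end{lemma}

\begin{proof}
Let $Y$ be the indicator vector of $S_n$. Then $|Y|$ is binomial with mean $\alpha$, and $U(Y)\ge1$ when $|Y|\ge m$. The first assertion follows from Chernoff's bound.

Now fix a strategy with outcome $\tau$. For $0\le k<n$, run it, with the same $R$, on the function $U_k=1-\max_{j\le k}F_j$. Let $x^k$ be the first point of the resulting path at which $u_k=z$, or the limit of the path if there is no such point. Then $x^k$ is determined by $R,S_0,\ldots,S_k$, and $u:=u_k(x^k)\le z$. Conditionally on these variables, $u_{k+j}(x^k)$ has mean $(1-\gamma)^ju$ and variance at most $1/m$. In particular,
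\[
e_k=\left|u_{k+1}(x^k)-(1-\gamma)u\right|
\]
satisfies $Ee_k\le1/\sqrt m$. If $F_{k+j}(x^k)>F_k(x^k)$, then $u_{k+j}(x^k)$ falls below its conditional mean by more than
\[
(1-\gamma)^ju-1+r^{-j}(1-u)\ge(r^{-j}-1)(1-z)-j\gamma z\ge\tfrac12(1-z)(j\gamma\kappa)^2\ .
\]
Let $D$ be the event that $F_l(x^k)\le F_k(x^k)$ for all $0\le k<l\le n$. By Chebyshev's inequality and $\sum_jj^{-4}<\infty$, we have $P(D^c)\le C_1n/m$, where $C_1$ depends only on $z$ and $\gamma$.

For $l>k$ the function
\[
F_k-F_l=(r^k-r^l)(1-u_l)-r^k(u_k-u_l)
\]
is nonincreasing, because $u_l$ and $u_k-u_l$ are nondecreasing. Hence, on $D$, we have $U=U_k$ on all of $[0,x^k]$. By induction on the steps of the strategy, its paths for $U$ and for $U_k$ then coincide up to $x^k$. So on $D$, if $u_k(\tau)>z$, then $u_k(x^k)=z$ and $\tau\ge x^k$. It follows in this case that
\begin{equation}\label{eq:waste}
u_k(\tau)-u_{k+1}(\tau)\ge u_k(x^k)-u_{k+1}(x^k)\ge\gamma z-e_k\ .
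\end{equation}

Let $K$ be the first $k<n$ with $u_k(\tau)\le z$, and let $K=n$ if there is none. Summing \eq{waste} over $k<K$, we find that on $D$
\[
\frac{|\tau|}m=u_0(\tau)\ge u_K(\tau)+K\gamma z-\sum_{k<n}e_k\ .
\]
Also $1-U(\tau)\ge r^K(1-u_K(\tau))$. Therefore, on $D$,
\begin{align*}
r^{-n}(1-U(\tau))+\frac{|\tau|}m&\ge1+(r^{K-n}-1)(1-u_K(\tau))+K\gamma z-\sum_{k<n}e_k\\
&\ge1+n\gamma z-\sum_{k<n}e_k\ .
\end{align*}
The last step is an equality when $K=n$. When $K<n$ it uses $r^{K-n}-1\ge(n-K)\gamma\kappa$ and $1-u_K(\tau)\ge1-z$. Off $D$, the left side is at least $1-u_n(\tau)+u_0(\tau)\ge1$. Taking expectations gives \eq{example}.
\end{proof}

To complete the proof of Theorem~\ref{th:main1}, take $\gamma=1-p^{1/n}$ and $b=q(p,z)/p$, so that $\alpha=pd$. Lemma~\ref{lem:example} gives
\begin{equation}\label{eq:limit}
\limsup_{d\to\infty}\frac{v(b\alpha)}{v^*(\alpha)}\le1-e^{-n\gamma\kappa}(1+n\gamma z-b)\ .
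\end{equation}
As $n\to\infty$ we have $n\gamma\to\log(1/p)$. Since $1+z\log(1/p)-b=(1-z)^2$, the right side converges to $1-\ell(p,z)$, as required.

\section{A given number of resources}\label{sec:dimension}
In this section we prove Theorem~\ref{th:main2}. We begin with two observations. First, if $\beta>0$ and $v(\beta)<\infty$, then the concave function $v$ has a supergradient $\eta\ge0$ at $\beta$. Thus, for every attainable and integrable $\tau$,
\begin{equation}\label{eq:eta}
EU(\tau)-\eta E|\tau|\le v(\beta)-\eta\beta\ .
\end{equation}

Second, let $x_s$ be a bounded nondecreasing curve with a fixed starting point and terminal point $x^*$. Suppose that it is the unique solution of a differential equation whose right side depends only on $x_s$ and $\nabla W(x_s)$. The gambler can follow it by moving to $(x_s+2\delta\one)\wedge T$ at $s=0$ and whenever $|x_s|$ has grown by a further $\delta$. Each move reveals $\nabla W$ on $[0,x_s+\delta\one]$, which is enough to compute the curve up to the next move or to its end. By \eq{smooth}, this gives an attainable $\tau$ with
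\begin{equation}\label{eq:follow}
U(\tau)\ge W(x^*),\qquad |\tau|\le|x^*|+2d\delta\ .
\end{equation}

The next strategy does not use the distribution of $U$. For $\varepsilon=0$ it is a version of the multiplicative update used in online covering \cite{BCGNN14,BN09}. The new ingredient is a threshold on the square roots of the marginal utilities.

\begin{proposition}\label{prop:path}
Let $d\ge2$, $\varepsilon\in[0,1)$, $\delta>0$ and $b=h+2\log(1+h)+10$. There is a strategy such that, for every bounded realization of $U$ and every $y\in\mathbb{R}_+^d$,
\begin{equation}\label{eq:path}
U(\tau)-|\tau|\ge(1-\varepsilon)U(y)-b|y|-3d\delta\ .
\end{equation}
\end{proposition}

\begin{proof}
Let $L=\log(1/\varepsilon)$ and $\theta=h/\log d\in(0,1]$, so that $1-\theta=h/L$. Put $a=a(x)=(\nabla W(x)-2\cdot\one)^+$. On the open set $O$ of all $x\in(0,\infty)^d$ with $a(x)\ne0$, define $\mu\ge0$, $t_i$ and a probability vector $\pi$ by
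\[
t_i=(\sqrt{a_i}-\mu)^+,\qquad \sum_ix_it_i^2=\theta^2\,a\cdot x,\qquad \pi_i=\frac{x_it_i^2}{\theta^2\,a\cdot x}\ .
\]
As $\mu$ increases from $0$ to $\max_i\sqrt{a_i}$, the sum decreases strictly from $a\cdot x$ to $0$, so $\mu$ is uniquely determined. The function $\pi$ is locally Lipschitz on $O$. For $\theta=1$ this is clear, since $\mu=0$. For $\theta<1$ we have $\mu>0$, so that $t_i^2$ is continuously differentiable in $(a_i,\mu)$, and the implicit function theorem applies.

Starting from $\delta\one$, solve
\[
\dot x=\pi(x)+\frac{\one}{d(1+h)}
\]
up to the first time $\sigma\ge0$ at which $x\notin O$. Since $\pi$ is supported on $\{i\,|\,a_i>0\}$,
\begin{equation}\label{eq:growth}
\frac d{ds}W(x_s)\ge a\cdot\pi+2\ .
\end{equation}
As $W$ is bounded, $\sigma<\infty$ and $a(x_\sigma)=0$. Since $|\dot x|\le2$, it also follows that $W(x_s)-|x_s|$ is nondecreasing. We take the $\tau$ of \eq{follow} with $x^*=x_\sigma$. For $y=0$, \eq{path} is now immediate.

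Fix $y\ne0$ and let $\Delta=\Delta_s=W(y)-W(x_s)-2|y|$. Concavity and $\nabla W-2\cdot\one\le a\le\nabla W$ give
\begin{equation}\label{eq:cut}
a\cdot y\ge a\cdot x+\Delta\ .
\end{equation}
In particular $\Delta_\sigma\le0$. Let $c|y|\le\sigma$ be the first time at which $\Delta\le\varepsilon W(y)$. We shall bound $c$.

On the support of $\pi$ we have $\sqrt{a_i}=t_i+\mu$. Summing over this support, $\sum_i\pi_i(1+\mu/t_i)^2\le\theta^{-2}$. With $\bar t=\sum_i\pi_it_i$, Jensen's inequality gives $1+\mu/\bar t\le1/\theta$. Equivalently,
\[
\mu\le(1-\theta)(\bar t+\mu)=(1-\theta)\sum_i\pi_i\sqrt{a_i}\le(1-\theta)\sqrt{a\cdot\pi}\ .
\]
Let $\Phi=\sum_iy_i\pi_i/x_i$. For $s<c|y|$ we have $\Delta>0$, and \eq{cut} together with Minkowski's inequality gives
\[
\sqrt{a\cdot x+\Delta}\le\Bigl(\sum_iy_it_i^2\Bigr)^{1/2}+\mu\sqrt{|y|}
\le\theta\sqrt{(a\cdot x)\Phi}+(1-\theta)\sqrt{|y|\,a\cdot\pi}\ .
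\]
By the Cauchy-Schwarz inequality and \eq{growth}, this implies that
\begin{equation}\label{eq:key}
1\le\theta^2\Phi+(1-\theta)^2|y|\frac{a\cdot\pi}\Delta
\le\theta^2\frac d{ds}\sum_iy_i\log x_i-(1-\theta)^2|y|\frac d{ds}\log\Delta\ .
\end{equation}
When $\varepsilon=0$ the terms with $1-\theta$ are absent, here and below.

Suppose that $c>1$ and integrate \eq{key} from $|y|$ to $c|y|$. On this interval each coordinate of $x$ lies between $\delta+|y|/(d(1+h))$ and $\delta+2c|y|$, while $\Delta$ decreases from at most $W(y)$ to $\varepsilon W(y)$. Since $\theta^2\log d+(1-\theta)^2L=h$, we obtain
\[
c\le1+h+\log\bigl(2c(1+h)\bigr)\ .
\]
Using $\log c\le c/2$ and $\log(2(1+h))\le1+h$, we get $c\le4(1+h)$. Substituting this back gives $c\le1+h+\log8+2\log(1+h)$. Both bounds also hold when $c\le1$, so in all cases $2+c+c/(1+h)\le b$. Finally,
\begin{align*}
W(x_\sigma)-|x_\sigma|&\ge W(x_{c|y|})-|x_{c|y|}|\\
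&\ge(1-\varepsilon)W(y)-\left(2+c+\frac c{1+h}\right)|y|-d\delta\,,
\end{align*}
and \eq{path} follows from \eq{smooth} and \eq{follow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main2}]
The first bound in \eq{upper} is contained in Corollary~\ref{cor:convex}. For the second we may replace $U$ by $U\wedge N$ and later let $N\to\infty$. Take $b$ from Proposition~\ref{prop:path} and $\beta=b\alpha$ in \eq{eta}. If $\eta=0$, then taking $\tau=t\one\wedge T$ and letting $t\to\infty$ shows that $v(\beta)\ge v^*(\alpha)$. If $\eta>0$, apply Proposition~\ref{prop:path} to $U/\eta$. The resulting $\tau$ is bounded, by \eq{path} with $y=0$. For every $Y$ with $E|Y|\le\alpha$, \eq{eta} and \eq{path} give
\[
v(b\alpha)\ge(1-\varepsilon)EU(Y)-3\eta d\delta\ .
\]
Letting $\delta\downarrow0$ proves \eq{upper}.

For the limit, let $d\to\infty$ with $\varepsilon$ depending on $d$ in any way, and put $L=\log(1/\varepsilon)$. By passing to subsequences we may assume that $L\to L_0\in[0,\infty]$ and $h/\log d\to z_0\in[0,1]$. Then $h/L\to1-z_0$. If $L_0<\infty$, then $h/L\to1$, and otherwise $h\to\infty$. In both cases \eq{upper} gives $\limsup b(d,\varepsilon)/h\le1$. For the lower bound there are three cases.

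If $L_0=0$, take $U(x)=x_1$ with infinite capacities. This shows that $b(d,\varepsilon)\ge1-\varepsilon\sim L$.

If $0<L_0<\infty$, fix $b\in(0,L_0)$. For small $p$ there is a $z$ with $q(p,z)=bp$, and $\ell(p,z)\to e^{-b}$ as $p\downarrow0$. Hence, for suitable fixed $p$ and $n$, the right side of \eq{limit} is smaller than $1-e^{-L_0}$. It follows that $b(d,\varepsilon)\ge b$ for large $d$.

If $L_0=\infty$, fix $z,\gamma\in(0,1)$ and use the example of Section~\ref{sec:example} with
\[
n=\left\lfloor\frac{(1-\gamma)^2}\gamma\min\left\{\frac L\kappa,\ \log d\right\}\right\rfloor\ .
\]
Since $1-\gamma\ge e^{-\gamma/(1-\gamma)}$, we have $\alpha\ge d^\gamma$. Thus $\alpha/m\to1$ and $n^2/\sqrt m\to0$. Moreover $r^n\ge\max\{\varepsilon^{1-\gamma},d^{-\kappa}\}$, so that $\varepsilon+e^{-\sqrt\alpha/2}=o(r^n)$. For $b>b(d,\varepsilon)$, the first part of Lemma~\ref{lem:example} gives $1-v(b\alpha)\le\varepsilon+e^{-\sqrt\alpha/2}$. Comparing this with \eq{example}, we conclude that $b(d,\varepsilon)\ge(1-o(1))n\gamma z$. Hence
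\[
\liminf\frac{b(d,\varepsilon)}h\ge(1-\gamma)^2\min\left\{\frac{1-z}{1-z_0},\ \frac z{z_0}\right\},
\]
where a ratio with a zero denominator is infinite. It remains to let $z\to z_0$ and $\gamma\downarrow0$.
\end{proof}

\section{Complementary resources and harmful resources}\label{sec:complements}
Recall that $U$ is supermodular if $U(x\vee y)+U(x\wedge y)\ge U(x)+U(y)$, that is, if the resources are complements. Separable functions have this property. The following shows that, as in the separable case of \cite{JK20}, foresight is then worthless. Its proof uses the familiar idea of approaching an optimum from below, see, \textit{e.g}., \cite{T79}.

\begin{proposition}\label{prop:super}
If $U$ is almost surely supermodular, then $v=v^*$.
\end{proposition}

\begin{proof}
By monotone convergence we may assume that $T\le N\one$. Fix $\alpha>0$ with $v(\alpha)<\infty$ and take $\eta$ from \eq{eta} with $\beta=\alpha$. The function $W$ is supermodular and satisfies $W(x)=W(x\wedge T)$. Hence $W(x)-\eta|x|$ has a maximizer $y\le T$ on $\mathbb{R}_+^d$, and $\nabla W(y)\le\eta\one$.

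Solve $\dot x=(\nabla W(x)-\eta\one)^+$, starting from $0$. If $x\le y$ and $x_i=y_i$, then $\partial_iW(x)\le\partial_iW(y)\le\eta$. Therefore the solution of the equation with $\nabla W(x\wedge y)$ in place of $\nabla W(x)$ stays in $[0,y]$, and by uniqueness the two solutions coincide. The limit $x^*\le y$ satisfies $\nabla W(x^*)\le\eta\one$, so by concavity
\[
W(y)-\eta|y|\le W(x^*)-\eta|x^*|\ .
\]
Thus $x^*$ is also a maximizer. By \eq{smooth}, \eq{eta} and \eq{follow}, we have $v(\alpha)\ge v^*(\alpha)-2\eta d\delta$ for every $\delta>0$.
\end{proof}

In the other direction, if a resource can be harmful, then there is no positive guarantee which holds in all dimensions. Let $T=\one$, let $J$ be uniform on $\{1,\ldots,d\}$, and consider on $[0,T]$ the concave function
\[
U(x)=\min\Bigl\{|x|,\ 1-2d\sum_{i\ne J}x_i\Bigr\}\ .
\]
The prophet obtains $1$ with budget $1$. Run a strategy on the function $|x|$, and follow its path until $|x|=1/d$, or to its end if this does not occur. This part of the path is independent of $J$, and the true path agrees with it up to the first point where the two terms of the minimum are equal. If there is such a point, then $U(\tau)\le1/d$, because the second term is nonincreasing. If there is none, then $U(\tau)>1/d$ requires that the path reach $|x|=1/d$ with $x_J>|x|/2$. Given $R$, this is possible for at most one value of $J$. Hence $EU(\tau)\le2/d$, whatever the budget.

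\section{An $M/G/1$ system with several tasks per customer}\label{sec:queue}
In the queue of \cite{J20} and of Section~11 of \cite{JK20}, customers observe a nonincreasing marginal utility during service and decide when to leave. Suppose instead that service consists of $d$ tasks, among which the server may switch freely. A customer who receives $x_i$ units of time on task $i$ has utility $U(x)$, which is revealed as in Section~\ref{sec:main}. The utilities of different customers are i.i.d.\ and independent of the Poisson arrivals, whose rate is $\lambda$. If the same rule $\tau$ is applied independently to every customer, then the load is $\lambda E|\tau|$. When it is less than one, the mean stationary waiting time is
\[
\frac{\lambda E|\tau|^2}{2(1-\lambda E|\tau|)}\ .
\]

Let $Y$ be a rule for a server who diagnoses each customer perfectly before service begins, with $\lambda E|Y|<1$ and $0<EU(Y)<\infty$. Apply Corollary~\ref{cor:convex} with $b=1$, and take $\psi(x)=|x|$ and $\psi(x)=|x|^2$. We find that, for every $c<1-1/e$, a server without a diagnosis can provide expected utility at least $c\,EU(Y)$, with no increase in either the load or the mean waiting time. Letting $p\downarrow0$ in Corollary~\ref{cor:equal} shows that $1-1/e$ cannot be replaced by a larger constant, even if only the load is restricted.

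\end{document}
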